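\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[SFO Complexity of Nonsmooth Convex Optimization]{Stochastic First-order Oracle Complexity of Nonsmooth Convex Optimization Is Not Additive in the Dimension and the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Lipschitz convex function of $d$ variables can be minimized to accuracy $\epsilon$ on a ball of radius $R$ with about $d$ exact subgradients, while noise of variance $\sigma^2$ forces about $\sigma^2R^2/\epsilon^2$ oracle calls. It has been open whether the sum of these two quantities suffices. In this paper, we show that it does not. Let $b$ be the batch size and $s^2=\sigma^2R^2/(\epsilon^2b)$. For $1\le s\le d$ and a polynomially large Lipschitz constant, every randomized method needs $\widetilde\Omega(d\,s^{4/13})$ steps. At $s^2=d$, this is $d^{15/13}$ rather than $d$. We also give a method that takes $\widetilde O(d+ds+s^2)$ steps, improving on the known bound $\widetilde O(d+ds^2)$. The method controls a variational inequality measure, and its rate comes from minimizing the stochastic first-order oracle (SFO) complexity over an internal batch size. For that measure, we prove a lower bound that matches a refined form of the rate in a range of noise covariances. It follows that no batch size makes both the number of steps and the SFO complexity nearly minimal.
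\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background}
Mini-batch methods average $b$ stochastic gradients at one point in each step. Experiments show three regimes for the number of steps $K$ needed to reach a given accuracy: $K$ is first proportional to $1/b$, then falls more slowly, and finally stops falling \cite{shallue}. McCandlish et al.\ \cite{mccandlish} modeled this curve by $K_{\min}(1+b_0/b)$. Iiduka \cite{iiduka} studied momentum and adaptive methods for nonconvex losses through a variational inequality measure. He obtained curves of the form $K_{\min}b/(b-b_0)$ and identified the critical batch size as the minimizer of the stochastic first-order oracle (SFO) complexity $Kb$. On either curve, one batch size brings both $K$ and $Kb$ within a factor of two of their infima.

For smooth convex losses in high dimension, optimal methods behave in the same way. Their number of steps is the sum of a noiseless term and a term proportional to $1/b$ \cite{lan,dekel}.

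Less is known for nonsmooth losses. Consider a $P$-Lipschitz convex function on a ball of radius $R$ in $\R^d$, an oracle of variance $\sigma^2$, and an accuracy $\epsilon$. Put
\begin{equation}\label{ps}
p:=\frac{PR}{\epsilon},\qquad s:=\frac{\sigma R}{\epsilon\sqrt b}.
\end{equation}
Stochastic gradient descent (SGD) takes $O(p^2+s^2)$ steps. We are interested in large $p$, where cutting-plane methods are much faster: without noise, they take $\widetilde O(d)$ steps \cite{levin,newman,ny}. Throughout, a tilde hides powers of $\log(2+d+p+s)$.

Cutting-plane methods with noisy gradients were studied by Gladin et al.\ \cite{gladin} and by Sidford and Zhang \cite{sz}; see also \cite[Remark 1]{jst}. To our knowledge, the best bounds for large $p$ are
\begin{equation}\label{known}
\widetilde\Omega(d+s^2)\le K\le\widetilde O(d+ds^2).
\end{equation}
The lower bound is classical \cite{ny}, and the upper bound is given by Marsden, O'Carroll, Sidford, and Zhang \cite{mosz}. A separate line of work counts rounds in which many different points may be queried \cite{nem94,bjlls,resque,jst}. Its query counts are polynomial in $p$.

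\subsection{Motivation}
Marsden et al.\ \cite{mosz} attained the additive rate $\widetilde O(d+s^2)$ when the noise is isotropic, that is, of size about $\sigma/\sqrt d$ in every direction. They left the general case open:
\begin{quote}
Do $\widetilde O(d+\sigma^2R^2/\epsilon^2)$ oracle calls suffice under a variance bound alone?
\end{quote}
Averaging a batch divides the variance by $b$, so this is also a question about batch sizes. A positive answer would mean that $K$ can stay proportional to $1/b$ until it reaches its noiseless value, as in the smooth case.

\subsection{Goal}
Our goal is to answer this question. The answer is negative, and both sides of \eqref{known} can be improved. For $1\le s\le d$ and $p$ at least a constant times $d^2$, the optimal number of steps satisfies
\begin{equation}\label{new}
\widetilde\Omega\big(d\,s^{4/13}+s^2\big)\le K\le\widetilde O\big(d+ds+s^2\big).
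\end{equation}
The upper bound holds for all $s$ and $p$, and it is optimal up to logarithms for $s\ge d$. We do not determine the exact exponent of $s$ in the mixed term of \eqref{new}.

The upper bound uses the measure from \cite{iiduka}, which does not itself consider optimal methods. This measure is the average of $\ip{\nabla L(\theta_k)}{\theta_k-\theta}$ for a loss $L$. For SGD, $\theta_{k+1}=\theta_k-\eta g_k$, this average is governed by the identity
\begin{equation}\label{identity}
\sum_{k=1}^K\ip{g_k}{\theta_k-\theta}
=\frac{\|\theta_1-\theta\|^2-\|\theta_{K+1}-\theta\|^2}{2\eta}+\frac\eta2\sum_{k=1}^K\|g_k\|^2 .
\end{equation}
The last sum contributes $\sigma^2/b+P^2$ per step, and batching does not reduce $P^2$. We replace $P^2$ by a squared local norm of the gradient, and we make a cut, using a larger batch, whenever that norm is large. We then minimize the SFO complexity over the batch size used for cuts: a larger batch makes each cut more expensive but permits longer gradient steps. This choice resembles the definition of the critical batch size in \cite{iiduka}.

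Our implementation combines the center-of-gravity method \cite{levin,newman} with continuous exponential weights, of which gradient descent is the Gaussian case \cite{hoeven}. The output is an accuracy certificate in the sense of \cite{nor}; see \cite{gladin26} for recent work on such certificates.

The lower bound combines Nemirovski's chain function \cite{nem94}, a version of the wall function of Bubeck et al.\ \cite{bjlls}, and a random linear constraint. The idea of forcing many robustly independent queries through such a constraint comes from the memory lower bounds of Marsden, Sharan, Sidford, and Valiant \cite{mssv}; see also \cite{bzj}. Here, memory is unlimited. We show that gradient noise alone prevents a method from reusing what it has learned about the constraint, so each link of the chain costs about $d$ new steps.

\section{Nonsmooth Convex Optimization and Mini-batch Optimizers}
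\subsection{Nonsmooth convex optimization}
Let $d\ge2$, let $S\subset\R^d$ be the closed Euclidean ball of radius $R$ centered at $0$, and write $\|v\|_\Sigma^2:=v^\top\Sigma v$. Let $F\colon\R^d\to\R^d$ be a Borel vector field. We consider two problems.
\begin{enumerate}
\item[(C)] Given that $F(\theta)\in\partial L(\theta)$ for all $\theta$, where $L\colon\R^d\to\R$ is convex, find $\hat\theta$ such that $L(\hat\theta)\le\min_SL+\epsilon$ with probability at least $2/3$.
\item[(V)] Find weights $\bar w_k\ge0$ with sum $1$ on the queried points $\theta_k$ such that, for each $\theta\in S$, with probability at least $2/3$,
\[
\mathrm V(\theta):=\sum_k\bar w_k\ip{F(\theta_k)}{\theta_k-\theta}\le\epsilon .
\]
\end{enumerate}
The quantity $\mathrm V$ is a weighted form of the measure in \cite{iiduka}. It also underlies expected variational inequalities \cite{evi}. For convex $L$, the point $\hat\theta=\sum_k\bar w_k\theta_k$ satisfies $L(\hat\theta)-L(\theta)\le\mathrm V(\theta)$. Hence, solving (V) solves (C).

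We allow queries and outputs anywhere in $\R^d$. Our algorithm stays in $S$, and our hard functions have a global minimizer in $S$. The results thus apply to both the constrained and the unconstrained formulations.

\subsection{Mini-batch optimizers}
We assume the following conditions, with known parameters and $\tau\le\sigma$.
\begin{enumerate}
\item[(S1)] $\|F(\theta)\|\le P$ for all $\theta$.
\item[(S2)] Each oracle call at $\theta$ uses fresh randomness and returns $F(\theta)+\xi$, where $\E\xi=0$ and $\E\|\xi\|^2\le\sigma^2$. The law of $\xi$ may depend on $\theta$.
\item[(S3)] $\E\ip\xi v^2\le\tau^2$ for every unit vector $v$.
\end{enumerate}
Condition (S3) with $\tau=\sigma$ follows from (S2), so this choice is the setting of the open problem. In addition to \eqref{ps}, put
\[
t:=\frac{\tau R}{\epsilon\sqrt b}\le s,\qquad \ell:=\log(2+d+p+s).
\]

In one \emph{step}, an optimizer chooses a point and a batch size and receives the average of that many oracle calls at the point. We call this average the \emph{response}. The optimizer may be randomized, and its memory and computation are not restricted. It has \emph{budget} $(K,b)$ if, whatever the responses, it takes at most $K$ steps and makes at most $Kb$ oracle calls.

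Let $K_{\mathrm C}(b)$ and $K_{\mathrm V}(b)$ be the least $K$ such that some optimizer with budget $(K,b)$ solves (C) and (V), respectively, on all instances satisfying (S1)--(S3). Then $K_{\mathrm C}(b)\le K_{\mathrm V}(b)$, and $K_{\mathrm C}(1)$ is the usual oracle complexity. Our lower bounds allow adaptive batch sizes, whereas our algorithm uses batch size $b$ in every step.

Rescaling $\theta$ by $R$ and $F$ by $\epsilon/R$ lets us assume $R=\epsilon=1$. We do so in Algorithm \ref{algo} and in the Appendix. Then $\|F\|\le p$, and a response with batch size $b$ satisfies (S2) and (S3) with $s$ and $t$ in place of $\sigma$ and $\tau$.

Algorithm \ref{algo} has one free parameter, an integer $n\ge1$. Each cut is computed from $nb$ oracle calls. Let $\lambda\ge2$ be the least integer such that
\begin{equation}\label{lambda}
\lambda\ge d\log\big(1+10^4\lambda(p+s)\big),
\end{equation}
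so that $\lambda=O(d\ell)$. Set
\begin{equation}\label{par}
\begin{gathered}
\omega:=\Big\lceil\max\Big\{20,\ \frac{20s}{\sqrt\lambda},\ \frac{12000\,t}{\sqrt n}\Big\}\Big\rceil,\qquad
\alpha:=\frac1{500\omega^2},\qquad\beta:=\frac{20}\omega,\\
J_1:=2000\lambda\omega^2,\qquad J_2:=30\lambda .
\end{gathered}
\end{equation}
Let $q$ be the least odd integer with $q\ge8\log(10(J_1+J_2))$.

\begin{algorithm}
\caption{Gradient steps with large-batch cuts}\label{algo}
\begin{algorithmic}[1]
\STATE $k\gets1$, $\Psi_1:=0$, $I_1\gets\emptyset$, $I_2\gets\emptyset$
\WHILE{$|I_1|<J_1$ and $|I_2|<J_2$}
\STATE Let $\theta_k$ and $\Sigma_k$ be the mean and covariance of the density $\pi_k(\theta)\propto\exp(-\frac\lambda2\|\theta\|^2-\Psi_k(\theta))$ on $S$
\STATE Take $q$ steps at $\theta_k$, and let $\mu_k$ be the median of the $\Sigma_k$-norms of the responses
\IF{$\mu_k\le2\omega$}
\STATE Take one more step at $\theta_k$, with response $g_k$, and add $k$ to $I_1$
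\STATE $\Psi_{k+1}(\theta):=\Psi_k(\theta)+\alpha\ip{g_k}{\theta-\theta_k}$
\ELSE
\STATE Take $n$ more steps at $\theta_k$, with average response $g_k$, and add $k$ to $I_2$
\STATE $\Psi_{k+1}(\theta):=\Psi_k(\theta)+\beta\max\{0,\ip{g_k}{\theta-\theta_k}\}$
\ENDIF
\STATE $k\gets k+1$
\ENDWHILE
\STATE Let $w$ maximize $\min_{\theta\in S}\sum_kw_k\ip{g_k}{\theta-\theta_k}$ subject to $w_k=\alpha$ ($k\in I_1$) and $w_k\in[0,\beta]$ ($k\in I_2$)
\STATE Return $\bar w:=w/\sum_kw_k$ (any weights if $w=0$)
\end{algorithmic}
\end{algorithm}

If $S$ is replaced by $\R^d$ and no cut is made, then $\pi_k$ is Gaussian and $(\theta_k)$ is SGD with $\eta=\alpha/\lambda$. In that case, tracking the normalizing constant of $\pi_k$ gives exactly \eqref{identity}. Lemmas \ref{lem:step} and \ref{lem:cert} extend this calculation to the general case.

\section{Main Results}
Below, $c$ and $C$ are positive absolute constants. All proofs are in the Appendix.

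\subsection{Lower bound of $K$}
\begin{thm}\label{thm:C}
Suppose that $p\ge Cd^2$ and
\[
N_{\mathrm C}:=\min\Big\{t^{1/2},\ \Big(\frac{s^2}{\log d}\Big)^{2/13},\ \Big(\frac d{\log d}\Big)^{2/5}\Big\}\ge C .
\]
Then
\[
K_{\mathrm C}(b)\ge\frac{c\,d\,N_{\mathrm C}}{\log d}.
\]
This holds even if $L$ is differentiable and the noise is Gaussian with a fixed, known covariance.
\end{thm}

Take $b=1$, $\tau=\sigma$, $\sigma^2R^2/\epsilon^2=d$, and $p=Cd^2$. The additive rate would be $\widetilde O(d)$, but Theorem \ref{thm:C} shows that $\Omega((d/\log d)^{15/13})$ oracle calls are necessary. This answers the question of \cite{mosz}.

The same argument gives a stronger bound for the variational inequality measure.

\begin{thm}\label{thm:V}
Suppose that $p\ge Cd^2$ and $N_{\mathrm V}:=\min\{t,s^{2/3},d\}\ge C$. Then
\[
K_{\mathrm V}(b)\ge\frac{c\,d\,N_{\mathrm V}}{\log d}.
\]
\end{thm}

\subsection{Upper bound of $K$}
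\begin{thm}\label{thm:U}
Suppose that (S1)--(S3) hold. For every integer $n\ge1$, Algorithm \ref{algo} solves (V), and hence (C), in at most
\begin{equation}\label{Kn}
C\ell^2\Big(dn+\frac{dt^2}n+s^2\Big)
\end{equation}
steps. If it is run with $\tau=\sigma$, then $\sup_{\theta\in S}\mathrm V(\theta)\le\epsilon$ with probability at least $2/3$.
\end{thm}

The last assertion covers monotone variational inequalities, because monotonicity of $F$ gives $\ip{F(\theta)}{\hat\theta-\theta}\le\mathrm V(\theta)$.

The SFO complexity is at most $b$ times \eqref{Kn}. This bound is convex in $n$ and is minimized over positive reals at $n=t$. Choosing $n=\max\{1,\lceil t\rceil\}$ gives the following.

\begin{cor}\label{cor:U}
For all values of the parameters,
\[
K_{\mathrm C}(b)\le K_{\mathrm V}(b)\le C\ell^2\Big(d+\frac{d\,\tau R}{\epsilon\sqrt b}+\frac{\sigma^2R^2}{\epsilon^2b}\Big).
\]
\end{cor}

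\subsection{Discussion}
If $\tau^2=O(\sigma^2/d)$, then $dt=O(s\sqrt d)=O(d+s^2)$. Corollary \ref{cor:U} therefore contains a second-moment version of the isotropic result in \cite{mosz}. For (V), the middle term cannot be improved in general. If $p\ge Cd^2$, $C\le t\le\min\{s^{2/3},d\}$, and $s^2\le dt$, then Theorem \ref{thm:V} and Corollary \ref{cor:U} give
\[
K_{\mathrm V}(b)=\widetilde\Theta\Big(\frac{d\,\tau R}{\epsilon\sqrt b}\Big).
\]
In this range, the optimal number of steps falls like $b^{-1/2}$.

For convex minimization under a variance bound alone, we obtain the following.

\begin{cor}\label{cor:b}
Let $\tau=\sigma$ and $B:=\sigma^2R^2/\epsilon^2$. Suppose that $p\ge Cd^2$ and $B\ge d^2$, and that both are at most polynomial in $d$. Then:
\begin{enumerate}
\item[(i)] $K_{\mathrm C}(b)\,b=\widetilde\Theta(B)$ for $b\le B/d^2$.
\item[(ii)] $K_{\mathrm C}(b)=\widetilde O(d)$ if and only if $b=\widetilde\Omega(B)$.
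\item[(iii)] For every $b$, $\max\{K_{\mathrm C}(b)/d,\ K_{\mathrm C}(b)\,b/B\}=\widetilde\Omega(d^{2/13})$.
\end{enumerate}
\end{cor}

By (i), nearly minimal SFO complexity is attainable in $\widetilde O(d^2)$ steps. By (ii), attaining a nearly minimal number of steps multiplies the SFO complexity by $\widetilde\Omega(d)$. By (iii), no batch size attains both. In particular, neither of the rational curves in Section 1.1 describes the optimal method for this class, even up to logarithmic factors.

\section{Examples}
Table \ref{tab} evaluates the bounds on $K$ in the setting of Corollary \ref{cor:b}, without logarithmic factors. The entries follow from the theorems and \eqref{known}; they are not measurements. The standard bound for SGD is at least of order $d^4$ in every row.

\begin{table}[ht]
\caption{Bounds on the number of steps when $\tau=\sigma$}\label{tab}
\begin{tabular}{lccccc}
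\toprule
&\multicolumn{3}{c}{Lower bound}&\multicolumn{2}{c}{Upper bound}\\
Batch size&Earlier&Here, (C)&Here, (V)&Here&Earlier, (C)\\
\midrule
$B/d^2$&$d^2$&$d^2$&$d^2$&$d^2$&$d^3$\\
$B/d$&$d$&$d^{15/13}$&$d^{4/3}$&$d^{3/2}$&$d^2$\\
$B$&$d$&$d$&$d$&$d$&$d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have shown that the costs of dimension and of noise in nonsmooth convex optimization do not simply add. We have also reduced the best known mixed term from $ds^2$ to $ds$ by minimizing the SFO complexity over the batch size used for cuts. Under a variance bound alone, the exponent of $s$ in this term lies in $[4/13,1]$ for (C) and in $[2/3,1]$ for (V). Determining these exponents remains open.

\appendix
\section{Appendix}
Recall that $R=\epsilon=1$.

\subsection{Lemmas for the lower bounds}\label{sec:gate}
For a matrix $A$ with $N$ columns, let $\Phi(A):=\frac12\log\det(I+A^\top A)$. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

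\begin{lem}\label{lem:tri}
Let $r>0$ and $A,O\in\R^{d_1\times N}$, where $O$ has orthonormal columns. Suppose that $T\in\R^{N\times N}$ satisfies $|\det T|\ge(5r)^N$ and $\|O^\top A-T\|_{\mathrm F}\le r\sqrt N$. Then $\Phi(A/r)\ge N$.
\end{lem}

\begin{proof}
The singular values of $\nabla\Phi(X)=X(I+X^\top X)^{-1}$ are at most $1/2$. Hence, $\Phi$ is $(\sqrt N/2)$-Lipschitz in the Frobenius norm. Since $OO^\top\preceq I$ and $\Phi(X)\ge\log|\det X|$ for square $X$,
\[
\Phi(A/r)\ge\Phi(O^\top A/r)\ge\Phi(T/r)-N/2\ge N\log5-N/2\ge N.\qedhere
\]
\end{proof}

Both lower bounds use the following construction. Let $d\ge1000$, $2\le N\le d_1\le d/2$, $d_2:=d-d_1$, and $r>0$. Write $\theta=(x,z)\in\R^{d_1}\times\R^{d_2}$, and set
\[
t_0:=\frac{10\sqrt N}r,\qquad\Gamma:=10t_0\sqrt{d_1d},\qquad K_0:=\Big\lfloor\frac{Nd}{32\log(2d+1)}\Big\rfloor .
\]
The noise of one oracle call is $\mathcal N(0,bt_0^2I)$ in the $x$-block and zero in the $z$-block. It satisfies (S2) and (S3), with room to spare, if
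\begin{equation}\label{adm}
2t_0^2\le t^2\quad\text{and}\quad2d_1t_0^2\le s^2 .
\end{equation}
We realize the noise of step $k$, which has batch size $b_k$, as $t_0\sqrt{b/b_k}\,\zeta_k$, where the $\zeta_k\sim\mathcal N(0,I)$ are independent.

Let $M\in\R^{d_2\times d_1}$ have independent $\mathcal N(0,t_0^2)$ entries and rows $M_i$. Define
\[
Q(x,z):=\|\Gamma z-Mx\|_\infty .
\]
The function $Q$ is the maximum of $2d_2$ linear forms, whose gradients are $\pm(-M_i,\Gamma e_i)$. Let $Q'(\theta)$ be the gradient of the first maximizing form in a fixed order. Call $\theta$ \emph{open} if $Q(\theta)\le5$.

Markov's inequality gives $\|M\|_{\mathrm F}\le\Gamma$ with probability at least $0.99$. On that event, $\|Q'\|\le2\Gamma$, and for any $x^\star$ with $\|x^\star\|\le1/2$, the point
\begin{equation}\label{star}
\theta^\star:=(x^\star,Mx^\star/\Gamma)
\end{equation}
has norm at most $1/\sqrt2$. All $2d_2$ linear forms vanish at $\theta^\star$.

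Call $F$ \emph{gated} if $F(x,z)\in\{Q'(x,z),(H(x),0)\}$ at every point, where $H$ is a fixed map that does not depend on $M$. The choice between the two values may depend on $M$. A \emph{staircase} in a run of an optimizer is a list of open queries $(x^{(j)},z^{(j)})$, $j=0,\dots,N$, such that
\[
A:=\big[x^{(1)}-x^{(0)},\ \dots,\ x^{(N)}-x^{(N-1)}\big]\quad\text{satisfies}\quad\Phi(A/r)\ge N .
\]

\begin{lem}\label{lem:gate}
If $F$ is gated, then the run of an optimizer with budget $(K_0,b)$ contains a staircase with probability at most $0.01$.
\end{lem}

\begin{proof}
Fix the internal randomness of the optimizer. Give each step one of $2d_2+1$ labels, according to whether its mean response is $(H(x),0)$ or one of the vectors $\pm(-M_i,\Gamma e_i)$.

Fix a sequence of $K_0$ labels. Define the \emph{forced run} by answering step $k$ with the vector prescribed by the $k$-th label plus the noise, whether or not that vector is the value of $F$. If the actual run has these labels, then it coincides with the forced run.

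In the forced run, each query and batch size is a function of the earlier responses. Each response either is independent of $M$ given the past or is an observation of one row, with a known sign and Gaussian noise of covariance $t_0^2(b/b_k)I$. By induction on the steps, conditionally on all the responses, the rows are independent Gaussian vectors. Row $i$ has covariance $t_0^2(1+n_i)^{-1}I$, where $n_i$ is the sum of $b_k/b$ over the steps whose label involves row $i$.

Condition on the responses. Since $\sum_in_i\le K_0$, at least $d_2/2\ge d/4$ rows satisfy $n_i\le2K_0/d_2\le N/8$. For each of these rows, $1+n_i\le N$, so the covariance is at least $(100/r^2)I$.

Now fix $N+1$ step indices. The corresponding queries and the matrix $A$ are determined by the responses. Suppose that $\Phi(A/r)\ge N$. If all these queries are open, then for each $i$ the vector $X_i\in\R^N$ with entries
\[
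X_{i,j}:=\tfrac1{10}\Big(\ip{M_i}{x^{(j)}-x^{(j-1)}}-\Gamma\big(z_i^{(j)}-z_i^{(j-1)}\big)\Big)
\]
satisfies $\|X_i\|_\infty\le1$. A Gaussian vector $X$ with any mean and covariance $\Sigma$ satisfies $\E e^{-\|X\|^2/2}\le\det(I+\Sigma)^{-1/2}$. For the rows selected above, $X_i$ has covariance at least $A^\top A/r^2$. Hence,
\[
\Pr(\|X_i\|_\infty\le1)\le e^{N/2}\,\E e^{-\|X_i\|^2/2}\le e^{N/2-\Phi(A/r)}\le e^{-N/2}.
\]
By independence of the rows, the chosen steps form a staircase with probability at most $e^{-Nd/8}$.

There are at most $(2d+1)^{K_0}\le e^{Nd/32}$ label sequences and $K_0^{N+1}\le d^{4N}\le e^{Nd/32}$ choices of indices. The union bound gives probability at most $e^{-Nd/16}\le0.01$.
\end{proof}

\subsection{Lemmas for the upper bound}
We use two published facts.
\begin{enumerate}
\item[(F1)] Let $X$ be a real log-concave random variable with mean $0$ and variance $1$. Then $\Pr(X\ge0)\ge1/e$, the density of $X$ is at most $1$, and $\Pr(|X|>u)\le e^{1-u}$ for $u\ge0$. Linear images of log-concave distributions are log-concave. See \cite[Section 5]{lv}.
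\item[(F2)] A density proportional to $\exp(-\frac\lambda2\|\theta\|^2-\psi(\theta))$ on a convex body, with $\psi$ convex, has covariance at most $I/\lambda$ \cite{bl}.
\end{enumerate}
From (F1), $\Pr(X\ge1/10)\ge1/4$. Moreover, $\E|X|^j\le e\,j!$, so
\begin{equation}\label{mgf1}
\E e^{aX}\le1+e\sum_{j\ge2}|a|^j\le e^{6a^2}\qquad(|a|\le1/2).
\end{equation}
Fact (F2) gives $\Sigma_k\preceq I/\lambda$. It also applies to every exponential tilt of $\pi_k$, and so it bounds the second derivative of the log-moment generating function. Therefore,
\begin{equation}\label{mgf2}
\log\E_{\theta\sim\pi_k}e^{\ip v{\theta-\theta_k}}\le\frac{\|v\|^2}{2\lambda}\qquad(v\in\R^d).
\end{equation}

Put
\[
F_k:=F(\theta_k),\qquad\xi_k:=g_k-F_k,\qquad Z_k:=\int_Se^{-\frac\lambda2\|\theta\|^2-\Psi_k(\theta)}\,\mathrm d\theta .
\]
Call the test in iteration $k$ \emph{correct} if $|\mu_k-\|F_k\|_{\Sigma_k}|\le\omega$.

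\begin{lem}\label{lem:step}
With probability at least $0.9$, all tests are correct. If the test in iteration $k$ is correct, then
\[
\log\frac{Z_{k+1}}{Z_k}\le
\begin{cases}
108\alpha^2\omega^2+\alpha^2\|\xi_k\|^2/\lambda&(k\in I_1),\\[2pt]
-\frac16+2\|\xi_k\|^2/(3\lambda\omega^2)&(k\in I_2).
\end{cases}
\]
\end{lem}

\begin{proof}
The noise $\xi$ of one response satisfies $\Pr(\|\xi\|_{\Sigma_k}>\omega)\le s^2/(\lambda\omega^2)\le1/4$. By Hoeffding's inequality, a test is incorrect with probability at most $e^{-q/8}$. There are at most $J_1+J_2$ tests, which proves the first claim.

Let $k\in I_1$. Then $\|F_k\|_{\Sigma_k}\le3\omega$, and $6\alpha\omega\le1/2$. The Cauchy--Schwarz inequality, \eqref{mgf1}, and \eqref{mgf2} give
\begin{align*}
\log\frac{Z_{k+1}}{Z_k}
&\le\frac12\log\E_{\pi_k}e^{-2\alpha\ip{F_k}{\theta-\theta_k}}+\frac12\log\E_{\pi_k}e^{-2\alpha\ip{\xi_k}{\theta-\theta_k}}\\
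&\le3(6\alpha\omega)^2+\frac{\alpha^2\|\xi_k\|^2}\lambda .
\end{align*}

Let $k\in I_2$. Then $\|F_k\|_{\Sigma_k}\ge\omega$ and $Z_{k+1}\le Z_k$. If $\|\xi_k\|^2>\lambda\omega^2/4$, the claimed bound is positive and there is nothing to prove. Otherwise, $\|g_k\|_{\Sigma_k}\ge\omega/2$. Hence, $\ip{g_k}{\theta-\theta_k}\ge\omega/20=1/\beta$ with $\pi_k$-probability at least $1/4$. It follows that $Z_{k+1}/Z_k\le1-(1-e^{-1})/4\le e^{-1/6}$.
\end{proof}

\begin{lem}\label{lem:cert}
Let $J$ be the number of iterations, and let
\[
U:=2\alpha\sum_{k\in I_1}\|g_k\|+2\beta\sum_{k\in I_2}\|g_k\|.
\]
Then, for all $\theta\in S$,
\[
\sum_{k=1}^Jw_k\ip{g_k}{\theta_k-\theta}\le\frac\lambda2+1+d\log(1+U)+\log\frac{Z_{J+1}}{Z_1}.
\]
\end{lem}

\begin{proof}
The function $\Psi:=\Psi_{J+1}$ is the maximum of $\sum_kw'_k\ip{g_k}{\theta-\theta_k}$ over the weights $w'$ allowed in Algorithm \ref{algo}. By the minimax theorem and the choice of $w$, the left side is at most $-\min_S\Psi$.

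Let $\theta'$ minimize $\Psi$ on $S$. The oscillation of $\Psi$ on $S$ is at most $U$. By convexity, $\Psi\le\Psi(\theta')+1$ on the set $\theta'+(S-\theta')/(1+U)$, which is contained in $S$. Hence,
\[
Z_{J+1}\ge e^{-\lambda/2-\Psi(\theta')-1}(1+U)^{-d}\operatorname{vol}(S).
\]
Since $Z_1\le\operatorname{vol}(S)$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:C}}
\begin{proof}
\emph{Parameters.} Let $N:=\lfloor c_0N_{\mathrm C}\rfloor$ for a small absolute constant $c_0$, and set
\begin{gather*}
m:=N+1,\qquad\rho:=\frac1{2\sqrt m},\qquad r:=\frac\rho{40m},\qquad\nu:=\frac1{120m^{3/2}},\\
\kappa:=\sqrt{\frac\nu{4m}},\qquad d_1:=m+\lceil10\kappa^{-2}\log d\rceil .
\end{gather*}
Then $d_1=O(N^{5/2}\log d)$ and $t_0=O(N^2)$. If $c_0$ is small and $C$ is then chosen large, we have $N\ge2$, $d\ge1000$, $d_1\le d/2$, and \eqref{adm}. We use the construction of Section \ref{sec:gate}.

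\emph{The function.} Let $v_1,\dots,v_m$ be a uniformly random orthonormal family in $\R^{d_1}$, independent of everything else. For $0\le j\le m$, define
\[
W_j(x):=\max\{\ip ux:\ \|u\|\le1,\ |\ip u{v_i}|\le\kappa\text{ for all }i\le j\},
\]
and let $u_j(x)\in\partial W_j(x)$ be the maximizer of least norm. Define
\begin{gather*}
h_0(x):=\frac{W_m(x)}{\kappa m\rho}-1,\qquad h_i(x):=\frac{4\ip{v_i}x}\rho+4-\frac im\quad(1\le i\le m),\\
L(x,z):=\max\{Q(x,z),h_0(x),h_1(x),\dots,h_m(x)\}.
\end{gather*}
Let $F:=Q'$ wherever $Q$ attains the maximum. Elsewhere, $F$ \emph{selects} the maximizing $h_i$ of least index and equals its subgradient, padded by zeros in the $z$-block. For $h_0$, we use the subgradient $u_m(x)/(\kappa m\rho)$. For fixed $v_1,\dots,v_m$, this field is gated.

Let $x^\star:=-\rho\sum_iv_i$, which has norm $1/2$. Since $W_m(x^\star)\le\kappa m\rho$, we have $h_i(x^\star)\le0$ for all $i$. Thus, $L\ge0$ and $L(\theta^\star)=0$ for the point \eqref{star}. If $\|M\|_{\mathrm F}\le\Gamma$, then $\theta^\star\in S$ and
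\[
\|F\|\le\max\{2\Gamma,\ 4/\rho,\ 1/(\kappa m\rho)\}=O(d^2).
\]
Hence, with probability at least $0.99$, the instance satisfies (S1)--(S3) and has a global minimizer in $S$.

\emph{Typical points.} Fix $0\le j\le N$. Let $x_\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_j$, and put $y:=\|x_\perp\|/(\kappa m\rho)$. Call $x$ \emph{$j$-typical} if $|\ip{v_i}x|\le\kappa\|x_\perp\|$ for all $i>j$.

The component of $u_j(x)$ orthogonal to $v_1,\dots,v_j$ is a multiple of $x_\perp$. Otherwise, projecting it onto the span of $x_\perp$ would preserve feasibility and the objective value while reducing the norm. Therefore, if $x$ is $j$-typical, then $u_j(x)$ is feasible for $W_m$, and
\begin{equation}\label{wall}
W_m(x)=W_j(x)\ge\|x_\perp\|,\qquad u_m(x)=u_j(x).
\end{equation}
Since $4\kappa^2m=\nu$, a $j$-typical point satisfies
\begin{equation}\label{typ}
h_0(x)\ge y-1,\qquad\Big|\frac{4\ip{v_i}x}\rho\Big|\le\nu y\quad(i>j).
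\end{equation}

\emph{Truncated runs.} Take an optimizer with budget $(K_0-1,b)$, and regard its output as one more query. For $0\le j\le N$, define \emph{run $j$} by deleting $h_{j+1},\dots,h_m$ and replacing $W_m,u_m$ by $W_j,u_j$. All runs use the same $M$, the same $\zeta_k$, and the same internal randomness.

Given $v_1,\dots,v_j$, run $j$ is independent of the remaining $v_i$, each of which is uniform on the unit sphere of a space of dimension $d_1-j$. By concentration on the sphere, a given query of run $j$ violates the typicality condition for a given $i>j$ with probability at most $2e^{-(d_1-j)\kappa^2/2}\le2d^{-5}$. Let $\mathcal E$ be the event that, for every $j$, all queries of run $j$ are $j$-typical. Since $m^2K_0\le d^4$, we have $\Pr(\mathcal E)\ge1-2/d$.

Work on $\mathcal E$. Let $k_j$ be the first step at which the actual run selects some $h_i$ with $i>j$, with $k_j=\infty$ if there is none. By \eqref{wall} and induction on the steps, the actual run and run $j$ make the same queries up to and including step $k_j$. These queries are therefore $j$-typical.

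\emph{Success forces a staircase.} If $k_N=\infty$, then the output is $N$-typical. By \eqref{typ}, either $y>6$ and $h_0>5$, or $y\le6$ and $h_m\ge3-6\nu>2$. Thus, an output with $L\le2$ implies that $k_0\le\dots\le k_N<\infty$.

Assume this, and let $(x^{(j)},z^{(j)})$ be the query at step $k_j$. The function $h_i$ selected there has $i>j$, so $y-1\le h_0\le h_i\le4+\nu y$. This gives $y\le6$, and hence
\begin{equation}\label{small}
|\ip{v_i}{x^{(j)}}|\le\tfrac32\nu\rho\qquad(i>j).
\end{equation}
Since $12\nu<1/m$, the selected function is $h_{j+1}$. The query is open, because $Q\le h_{j+1}\le4+6\nu\le5$. For $j\ge1$, the inequality $h_j\le h_{j+1}$ at $x^{(j)}$ gives
\begin{equation}\label{diag}
\ip{v_j}{x^{(j)}}\le\tfrac32\nu\rho-\frac\rho{4m}.
\end{equation}

Let $O:=[v_1,\dots,v_N]$, so that $(O^\top A)_{ij}=\ip{v_i}{x^{(j)}-x^{(j-1)}}$. By \eqref{small}, the entries below the diagonal have absolute value at most $3\nu\rho=r/\sqrt m$. By \eqref{small} and \eqref{diag}, the diagonal entries are at most $r-10r=-9r$. The upper triangular part $T$ of $O^\top A$ therefore satisfies the hypotheses of Lemma \ref{lem:tri}, and the run contains a staircase.

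Applying Lemma \ref{lem:gate} conditionally on $v_1,\dots,v_m$, we obtain
\begin{equation}\label{fail}
\Pr\big(L(\hat\theta)\le2\big)\le2/d+0.01<0.99\cdot\tfrac23 .
\end{equation}
Hence, no optimizer with budget $(K_0-1,b)$ solves (C). This gives $K_{\mathrm C}(b)\ge K_0\ge c\,dN_{\mathrm C}/\log d$.

\emph{Differentiable functions.} Suppose that an optimizer $\mathcal A$ with budget $(K_0-1,b)$ solves all differentiable instances. We apply it to $L$ as follows. Draw $a$ uniformly from the ball of radius $1/4$, and shift the queries and the output of $\mathcal A$ by $a$. Add independent Gaussian noise to the $z$-block of each oracle call, small enough that (S2) and (S3) still hold; \eqref{adm} leaves room for this.

Fix $L$ with $\|M\|_{\mathrm F}\le\Gamma$, and let $L_\eta$ be its Moreau envelope with parameter $\eta$. Compare the run above with the run of $\mathcal A$ on $L_\eta(\cdot+a)$, using the same noise law. This function is differentiable, convex, and $p$-Lipschitz, and it has the minimizer $\theta^\star-a\in S$.

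For fixed internal randomness and a fixed sequence of responses, the queries of $\mathcal A$ are fixed. For almost every $a$, the function $L$ is differentiable at all the shifted queries, and there $\nabla L_\eta\to F$ as $\eta\to0$. The noise has a continuous density, so the joint density of $a$ and the responses converges almost everywhere. By Scheff\'e's lemma, it converges in total variation. Since $L_\eta\to L$ uniformly, our run on $L$ outputs a point with $L\le2$ with probability at least $2/3$. This contradicts \eqref{fail}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:V}}
\begin{proof}
Use the construction of Section \ref{sec:gate} with
\[
d_1=N:=\lfloor c_0N_{\mathrm V}\rfloor,\qquad\rho:=\frac1{2\sqrt N},\qquad r:=\frac\rho{500},\qquad\gamma:=\frac r{2\sqrt N}.
\]
Then $t_0=10^4N$ and $\Gamma=O(d^2)$. The requirements on $N$ and $d$, and \eqref{adm}, hold for small $c_0$ and large $C$.

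Draw $x^\star$ uniformly from $[-\rho,\rho]^N$, independently of everything else. Say that $x$ \emph{matches} coordinate $j$ if $|x_j-x_j^\star|\le\gamma$. Let
\[
H(x):=\frac2\gamma\operatorname{sign}(x_j-x_j^\star)\,e_j,
\]
where $j$ is the first unmatched coordinate, and let $H(x):=0$ if there is none. Set $F:=(H(x),0)$ at open points and $F:=Q'$ elsewhere. For fixed $x^\star$, this field is gated. With probability at least $0.99$, we have $\|F\|=O(d^2)$ and $\theta^\star\in S$.

We have $\ip{F(\theta)}{\theta-\theta^\star}\ge2$ unless $\theta$ is open and matches every coordinate. Thus, $\mathrm V(\theta^\star)\le1$ requires such a query.

For $0\le j\le N$, let $x^{(j)}$ be the $x$-part of the first open query that matches coordinates $1,\dots,j$, and let it be $0$ if there is none. All earlier responses, and hence $x^{(j)}$, are determined by $M$, the $\zeta_k$, the internal randomness, and $x_1^\star,\dots,x_j^\star$. Put $\Delta_j:=x_j^\star-x_j^{(j-1)}$. For every real $a$,
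\[
\frac1{2\rho}\int_{-\rho}^\rho\sqrt{\frac\rho{|u-a|}}\,\mathrm du\le2 .
\]
Successive conditioning gives $\E\prod_{j=1}^N\sqrt{\rho/|\Delta_j|}\le2^N$. By Markov's inequality,
\begin{equation}\label{prod}
\prod_{j=1}^N|\Delta_j|\ge(\rho/100)^N=(5r)^N
\end{equation}
except with probability at most $5^{-N}\le0.04$.

Suppose that \eqref{prod} holds and $\mathrm V(\theta^\star)\le1$. Then all the $x^{(j)}$ come from open queries. Their difference matrix satisfies $|A_{ij}|\le2\gamma$ for $i<j$ and $|A_{jj}-\Delta_j|\le\gamma$. Let $T$ be lower triangular, with diagonal $(\Delta_j)$ and the same entries as $A$ below the diagonal. Then $\|A-T\|_{\mathrm F}\le2\gamma N=r\sqrt N$. Lemma \ref{lem:tri} with $O=I$ shows that the run contains a staircase.

By Lemma \ref{lem:gate}, applied conditionally on $x^\star$, an optimizer with budget $(K_0,b)$ achieves $\mathrm V(\theta^\star)\le1$ with probability at most $0.05<0.99\cdot\frac23$. Hence, $K_{\mathrm V}(b)>K_0$, which proves the theorem.
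\end{proof}

\subsection{Proof of Theorem \ref{thm:U}}
\begin{proof}
The number of steps is at most $(q+1)J_1+(q+n)J_2$. We have $q=O(\ell)$, $J_2=O(d\ell)$, and $J_1=O(\lambda+s^2+\lambda t^2/n)$. This gives \eqref{Kn}.

To prove correctness, note from \eqref{par} that $\alpha J_1=4\lambda$, $\alpha^2J_1=\lambda/(125\omega^2)$, and $\beta\le1$. Hence, $\E U\le68\lambda(p+s)$. By Markov's inequality and \eqref{lambda}, $d\log(1+U)\le\lambda$ with probability at least $0.99$.

Fix $\theta\in S$, and define
\begin{align*}
Y:={}&\frac{\alpha^2}\lambda\sum_{k\in I_1}\|\xi_k\|^2+\frac2{3\lambda\omega^2}\sum_{k\in I_2}\|\xi_k\|^2\\
&+\alpha\Big|\sum_{k\in I_1}\ip{\xi_k}{\theta_k-\theta}\Big|+\beta\sum_{k\in I_2}|\ip{\xi_k}{\theta_k-\theta}| .
\end{align*}
Whether $k$ belongs to $I_1$ or $I_2$ is decided before $g_k$ is drawn. The third sum is therefore a martingale with second moment at most $4s^2J_1$. Each term of the fourth sum has conditional mean at most $2t/\sqrt n$. Consequently,
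\begin{align*}
\E Y&\le\frac{s^2}{125\omega^2}+\frac{20s^2}{\omega^2}+\frac{2s\sqrt\lambda}{\sqrt{125}\,\omega}+\frac{1200\lambda t}{\omega\sqrt n}\\
&\le(0.00002+0.05+0.009+0.1)\lambda\le0.16\lambda .
\end{align*}
Thus, $Y\le\lambda$ with probability at least $0.84$.

With probability at least $1-0.1-0.01-0.16>2/3$, both of these bounds hold and all tests are correct. On this event, Lemmas \ref{lem:step} and \ref{lem:cert}, together with $\lambda/2+1\le\lambda$, give
\[
\sum_kw_k\ip{F_k}{\theta_k-\theta}\le2\lambda+108\alpha^2\omega^2J_1-\frac{|I_2|}6+Y\le4\lambda-\frac{|I_2|}6 .
\]
If the algorithm stops with $|I_1|=J_1$, then $\sum_kw_k\ge4\lambda$, so $\mathrm V(\theta)\le1$. If it stops with $|I_2|=J_2$, then the right side equals $-\lambda$, so $w\ne0$ and $\mathrm V(\theta)<0$.

Finally, let $t=s$. Uniformly in $\theta\in S$, the last two terms of $Y$ are at most
\[
\alpha\Big|\sum_{k\in I_1}\ip{\xi_k}{\theta_k}\Big|+\alpha\Big\|\sum_{k\in I_1}\xi_k\Big\|
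\quad\text{and}\quad2\beta\sum_{k\in I_2}\|\xi_k\|,
\]
respectively. These satisfy the same bounds in expectation, which proves the uniform assertion.
\end{proof}

\subsection{Proof of Corollary \ref{cor:b}}
\begin{proof}
Here, $t=s$ and $s^2=B/b$. Theorem \ref{thm:C}, the classical bound $\widetilde\Omega(d+s^2)$ in \eqref{known}, and Corollary \ref{cor:U} give
\[
\widetilde\Omega\big(d+d\min\{s^2,d^2\}^{2/13}+s^2\big)\le K_{\mathrm C}(b)\le\widetilde O(d+ds+s^2).
\]
When $N_{\mathrm C}<C$, the classical bound alone implies the left inequality. Parts (i) and (ii) follow immediately.

For (iii), if $s^2\ge d$, then $K_{\mathrm C}(b)/d=\widetilde\Omega(d^{2/13})$. If $s^2\le d$, then
\[
\frac{K_{\mathrm C}(b)\,b}B=\frac{K_{\mathrm C}(b)}{s^2}=\widetilde\Omega\big(d\,(s^2)^{-11/13}\big)=\widetilde\Omega(d^{2/13}).\qedhere
\]
\end{proof}

\end{document}
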